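\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\MISE}{\mathrm{MISE}}
\allowdisplaybreaks

\title{How much can the Dirichlet-kernel Gasser--M\"uller estimator\\ gain over local linear smoothing on the simplex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

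\begin{document}
\maketitle

\begin{abstract}
Simulations by Daayeb et al.\ rank the Dirichlet-kernel Gasser--M\"uller (D-GM) estimator below the local linear (D-LL) estimator. This paper examines how far that ranking extends to all twice continuously differentiable regression functions on the $d$-dimensional simplex. For regular fixed designs and a common smoothing parameter $b\to0$ with $n^{-1/d}=\oo(b)$, let $\rho_d$ be the supremum of the limiting ratios of the mean integrated squared error (MISE) of the D-LL estimator to that of the D-GM estimator. An inequality of Chen corresponds to $\rho_1=1$. It is shown that $1<\rho_d<\infty$ for all $d\ge2$, that $\rho_2\le8/7$, and that
\[
\rho_d\sim\frac{16\pi}{3\sqrt3\,d}\Big(\frac{32}{27}\Big)^d\qquad(d\to\infty).
\]
A polynomial of degree $d+2$ is asymptotically extremal. When $d=2$ and each estimator uses its own asymptotically optimal smoothing parameter, the MISE of the D-GM estimator is in the limit at least $0.956$ times that of the D-LL estimator, and it can be arbitrarily many times larger.
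\end{abstract}

\section{Introduction}

The choice between two regression smoothers is usually settled by simulation, and so depends on the target functions that were tried. A bound on the relative efficiency that holds for every target removes this dependence. The model for such results is the constant $0.864$ of Hodges and Lehmann \cite{HL} for the Wilcoxon and Student tests. For the Gasser--M\"uller estimator \cite{GM} and the local linear estimator with a symmetric kernel, the target plays no role: their leading biases agree in the interior, and the comparison concerns variances and boundary effects \cite{CM,Fan}.

Asymmetric kernels change the picture. On $[0,1]$, Chen introduced beta-kernel versions of both estimators \cite{Chen00,Chen02}. The bias of the first contains a first-derivative term which is absent from the second. The same two expressions arise for his two beta-kernel density estimators, and he observed \cite{Chen99} that
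\begin{equation}\label{eq:chen}
\int_0^1\big\{\tfrac12s(1-s)m''(s)\big\}^2\rd s\le\int_0^1\big\{(1-2s)m'(s)+\tfrac12s(1-s)m''(s)\big\}^2\rd s .
\end{equation}
Hence, in one dimension, local linear smoothing is asymptotically at least as good in mean integrated squared error (MISE), whatever the target $m$.

On the simplex, Dirichlet kernels have been studied for density estimation \cite{BGKO,OT} and for Nadaraya--Watson regression \cite{BNE}. The local linear (D-LL) estimator is due to Genest and Ouimet \cite{GO}, and the Gasser--M\"uller (D-GM) estimator to Daayeb, Genest, Khardani, Klutchnikoff and Ouimet \cite{DGKKO}. In the simulations of \cite{DGKKO}, the D-LL estimator was the more accurate for each of six targets in dimension two. Remark~1 of that paper states that the leading biases are equal and, following \cite[Remark~1]{GO}, suggests higher-order boundary terms as an explanation. However, the bias formulas of the two papers differ by a first-derivative term, just as in \eqref{eq:chen}. To the best of our knowledge, no inequality between the two integrated squared biases has been established for $d\ge2$.

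The purpose of this paper is to study the best constant $\rho_d$ in the $d$-dimensional version of \eqref{eq:chen}, for twice continuously differentiable targets. Under the assumptions of \cite{DGKKO}, it is also the largest factor by which the D-GM estimator can asymptotically beat the D-LL estimator at a common smoothing parameter. There are three findings. First, Chen's inequality fails in every dimension $d\ge2$, although $\rho_d$ is finite. Second, it fails only narrowly in dimension two, where $\rho_2\le8/7$. The ranking observed in \cite{DGKKO} thus holds asymptotically for all targets, up to a margin of $4.4\%$ at the optimal smoothing parameters. Third, $\rho_d$ grows exponentially with $d$. Its asymptotic behavior is determined exactly, leading constant included, and an asymptotically extremal polynomial is identified.

Notations and assumptions are set out in Sections~\ref{sec:def} and~\ref{sec:ass}. Section~\ref{sec:main} contains the results, and Section~\ref{sec:ex} gives three examples. The results are proved in Appendix~\ref{app:proofs} with the help of lemmas collected in Appendix~\ref{app:lemmas}.

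\section{Definitions and notations}\label{sec:def}

Let $\cS_d=\{\bb s\in[0,1]^d:\|\bb s\|_1\le1\}$, $N=d+1$ and $s_N=1-\|\bb s\|_1$. The observations are $Y_i=m(\bb x_i)+\varepsilon_i$ for $1\le i\le n$, where the points $\bb x_i\in\cS_d$ are fixed and the errors are independent and centered, with variances $\sigma^2(\bb x_i)$. For a smoothing parameter $b>0$, the Dirichlet kernel is
\[
\kappa_{\bb s,b}(\bb x)=\Gamma(1/b+N)\prod_{j=1}^N\frac{x_j^{s_j/b}}{\Gamma(s_j/b+1)},\qquad\bb s,\bb x\in\cS_d .
\]
Given cells $B_i\ni\bb x_i$ which partition $\cS_d$, the D-GM estimator is
\[
\hat m^{\GM}_{n,b}(\bb s)=\sum_{i=1}^nY_i\int_{B_i}\kappa_{\bb s,b}(\bb x)\,\rd\bb x .
\]
The D-LL estimator $\hat m^{\LL}_{n,b}(\bb s)$ is the first component of the minimizer $(\alpha,\bb\beta)$ of
\[
\sum_{i=1}^n\{Y_i-\alpha-\bb\beta^\top(\bb x_i-\bb s)\}^2\kappa_{\bb s,b}(\bb x_i).
\]

Write $\partial_j=\partial/\partial s_j$ for $j\le d$, $\partial_N=0$ and $D_{ij}=\partial_i-\partial_j$. Sums over $i<j$ run over all pairs in $\{1,\dots,N\}$. Define
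\[
\cA=\sum_{j,k=1}^ds_j(\mathbf 1_{\{j=k\}}-s_k)\partial_j\partial_k=\sum_{i<j}s_is_jD_{ij}^2,\qquad
\cV=\sum_{j=1}^d(1-Ns_j)\partial_j=\sum_{i<j}(s_j-s_i)D_{ij},
\]
and set $\cL=\cA+\cV$ and $\cT=\cA+2\cV$.

The mean, inner product and $L^2$ norm for the uniform distribution on $\cS_d$ are denoted by $\langle\cdot\rangle$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The uniform mean of $u$ over the facet $\{s_k=0\}$ is $\langle u\rangle_k$, and $\langle u\rangle_\partial=d\sum_{k=1}^N\langle u\rangle_k$. Further, let
\[
\gamma(m)=\sum_{i<j}s_is_j(D_{ij}m)^2,\qquad\cE(m)=\langle\gamma(m)\rangle,\qquad
\omega(\bb s)=\frac{\Gamma(2N)}{\Gamma(N)}\,s_1\cdots s_N,\qquad\chi=\frac{32}{27}.
\]
Thus $\omega$ is the density of the $\mathrm{Dirichlet}(2,\dots,2)$ distribution with respect to the uniform one.

Some classical facts will be used throughout; see \cite{BS,DX}. Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$ that are orthogonal to all polynomials of degree less than $k$. The operator $\cL=\sum_{i<j}D_{ij}s_is_jD_{ij}$ is symmetric, and
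\begin{equation}\label{eq:spec}
\langle\cL m,m\rangle=-\cE(m),\qquad\cL\Pi_k=-k(k+d)\Pi_k .
\end{equation}
Likewise $\omega\cT=\sum_{i<j}D_{ij}\,\omega s_is_jD_{ij}$, so that $\langle\cT m,\omega\rangle=0$ and $\langle\cT m,\omega m\rangle=-\langle\omega\gamma(m)\rangle$. In particular, $\cT m\equiv0$ only if $m$ is constant. None of these operators raises the degree of a polynomial. The quantities of interest are
\[
\rho(m)=\frac{\|\cA m\|^2}{\|\cT m\|^2},\qquad\rho_d=\sup\{\rho(m):m\in C^2(\cS_d)\text{ nonconstant}\}.
\]

Finally, $u\ll v$ means $u=\OO(v)$, and $u\sim v$ means $u/v\to1$. In statements where $d\to\infty$, the implied constants are absolute.

\section{Assumptions}\label{sec:ass}

The statistical statements use the four assumptions of \cite{DGKKO}, in which $f$ is the design density.
\begin{enumerate}[label=(A\arabic*)]\setlength\itemsep{0em}
\item $m\in C^2(\cS_d)$, and the functions $f$ and $\sigma^2$ are Lipschitz on $\cS_d$.
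\item $f$ and $\sigma^2$ are strictly positive on $\cS_d$.
\item As $n\to\infty$, one has $b\to0$ and $n^{1/d}b\to\infty$.
\item The cells are convex and compact, have disjoint interiors and cover $\cS_d$, and $\bb x_i$ is interior to $B_i$. Uniformly in $i$, $\mathrm{diam}(B_i)=\OO(n^{-1/d})$ and $\int_{B_i}f=n^{-1}+\OO(n^{-1-1/d})$.
\end{enumerate}
Limits may be taken along any sequence of sample sizes. For $n=k^d$, the edgewise subdivision of $\cS_d$ into simplices of equal volume, with design points at the centroids, satisfies (A4) with $f$ constant. Assumption (A3) allows the order $b\asymp n^{-2/(d+4)}$ only when $d\le3$; see Remark~\ref{rem:noise} in this connection.

\section{Main results}\label{sec:main}

The first proposition puts the two estimators on the same footing. Its D-GM part comes from \cite[Theorem~4.4 and its proof]{DGKKO}. Its D-LL part is the fixed design counterpart of \cite[Proposition~2]{GO}. Set
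\[
g^{\GM}=\tfrac12\cT m,\qquad g^{\LL}=\tfrac12\cA m,\qquad
v(\bb s)=\frac{\sigma^2(\bb s)}{f(\bb s)\{(4\pi)^ds_1\cdots s_N\}^{1/2}} .
\]

\begin{proposition}[Integrated bias and variance]\label{prop:mise}
Suppose that (A1)--(A4) hold. For $\bullet\in\{\GM,\LL\}$, as $n\to\infty$,
\[
b^{-2}\int_{\cS_d}\mathsf{Bias}\{\hat m^\bullet_{n,b}(\bb s)\}^2\,\rd\bb s\to\int_{\cS_d}(g^\bullet)^2,\qquad
nb^{d/2}\int_{\cS_d}\mathsf{Var}\{\hat m^\bullet_{n,b}(\bb s)\}\,\rd\bb s\to\int_{\cS_d}v .
\]
\end{proposition}

If $g^\bullet\not\equiv0$, let $b^\bullet$ be the minimizer of $b^2\int(g^\bullet)^2+n^{-1}b^{-d/2}\int v$. It has order $n^{-2/(d+4)}$, and the minimum is proportional to $\|g^\bullet\|^{2d/(d+4)}$. The next statement follows at once.

\begin{corollary}[Relative efficiency]\label{cor:eff}
Suppose that (A1), (A2) and (A4) hold, and that $m$ is not constant.
\begin{enumerate}[label=(\roman*)]
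\item For every $d$ and every sequence $b$ satisfying (A3),
\[
\limsup_{n\to\infty}\frac{\MISE(\hat m^{\LL}_{n,b})}{\MISE(\hat m^{\GM}_{n,b})}\le\max\{1,\rho(m)\}.
\]
The ratio tends to $\rho(m)$ if $n^{2/(d+4)}b\to\infty$, which (A3) implies when $d\ge4$.
\item If $d\le3$ and $\cA m\not\equiv0$, then
$\MISE(\hat m^{\LL}_{n,b^{\LL}})/\MISE(\hat m^{\GM}_{n,b^{\GM}})\to\rho(m)^{d/(d+4)}$.
\end{enumerate}
\end{corollary}

The difference between the two integrated squared biases involves only first derivatives. This is an identity of Rellich type \cite{Rellich}, with the radial field $\cV$ as multiplier.

\begin{proposition}[Difference of the squared biases]\label{prop:id}
For $m\in C^2(\cS_d)$, let $X(m)=2\langle\cL m,\cV m\rangle$. Then $\|\cT m\|^2-\|\cA m\|^2=2X(m)$, and
\begin{equation}\label{eq:id}
X(m)=\langle\gamma(m)\rangle_\partial+\sum_{i<j}\big\langle(s_i+s_j-Nd\,s_is_j)(D_{ij}m)^2\big\rangle .
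\end{equation}
\end{proposition}

For $d=1$, this reads $X(m)=\int_0^1\{1-2s(1-s)\}m'(s)^2\,\rd s\ge0$, which gives \eqref{eq:chen}. No other dimension shares this property.

\begin{theorem}[Failure of domination]\label{thm:dom}
One has $\rho_1=1$, and $1<\rho_d<\infty$ for every $d\ge2$.
\end{theorem}

Consequently, $\rho_d$ is the least constant which bounds the limit superior in Corollary~\ref{cor:eff}(i) for all $m$ and $b$. In the dimension used for the simulations and the data analysis of \cite{DGKKO}, it is close to~$1$.

\begin{theorem}[Dimension two]\label{thm:two}
One has $\rho_2\le8/7$. Hence, if $d=2$, if (A1), (A2) and (A4) hold, and if $\cA m\not\equiv0$, then
\[
\lim_{n\to\infty}\frac{\MISE(\hat m^{\GM}_{n,b^{\GM}})}{\MISE(\hat m^{\LL}_{n,b^{\LL}})}\ge(7/8)^{1/3}>0.956 .
\]
\end{theorem}

\begin{remark}
The bound $8/7$ is not claimed to be optimal. The exact value of $\rho_2$ is not determined here.
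\end{remark}

The main result describes the behavior of $\rho_d$ in high dimension.

\begin{theorem}[Exact growth]\label{thm:high}
As $d\to\infty$,
\[
\rho_d\sim\frac{16\pi}{3\sqrt3\,d}\Big(\frac{32}{27}\Big)^d .
\]
Moreover, there is a polynomial $m_d^\star$ of degree $d+2$, unique up to an additive constant, such that $\cT m_d^\star=(s_1-s_2)\,s_1s_2\cdots s_N$, and it satisfies $\rho(m_d^\star)\sim\rho_d$.
\end{theorem}

\begin{remark}
The leading bias of the D-GM estimator is centered under the $\mathrm{Dirichlet}(2,\dots,2)$ distribution, whereas the MISE integrates against the uniform one. The constant $32/27$ is the growth rate of $\|\omega\|^2$, which measures how far apart these distributions are. Note that $d\to\infty$ after $n\to\infty$, so the theorem says nothing about the sample size needed to observe the gain.
\end{remark}

\begin{remark}\label{rem:noise}
The exponential gain is not caused by the use of a common smoothing parameter. Multiplying all error variances by $\sqrt n$ leaves the biases unchanged and replaces $n$ by $\sqrt n$ in the variance limit of Proposition~\ref{prop:mise}. The optimal smoothing parameters then have order $n^{-1/(d+4)}$ and satisfy (A3). In this noisier model, Corollary~\ref{cor:eff}(ii) therefore holds in every dimension, and the supremum of the limits is $\rho_d^{d/(d+4)}\sim(27/32)^4\rho_d$.
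\end{remark}

\section{Examples}\label{sec:ex}

If $m$ is affine and nonconstant, then $\rho(m)=0$. Small perturbations of $m$ show that the limit in Theorem~\ref{thm:two} can be arbitrarily large.

For the target $m(\bb s)=s_1(1+s_2)$ on $\cS_2$, used in \cite[Section~5]{DGKKO}, one finds $g^{\LL}=-s_1s_2$ and $g^{\GM}=1-2s_1+s_2-7s_1s_2$. Their squared norms are $1/90$ and $61/90$, so the limit in Corollary~\ref{cor:eff}(ii) is $61^{-1/3}\approx0.25$. For this target, the advantage of the D-LL estimator is thus already present in the leading term.

For an example in the other direction, let $d=3$ and $m=(s_1s_2s_3s_4)^4$. With $H=\sum_j1/s_j$, one has $\cA m=(12H-240)m$ and $\cT m=(20H-368)m$. The $\mathrm{Dirichlet}(9,9,9,9)$ density is proportional to $m^2$, and under it $H$ has mean $35/2$ and variance $15/8$. Hence $\rho(m)=195/179$. At the optimal smoothing parameters, the MISE of the D-LL estimator is then asymptotically about $3.7\%$ larger than that of the D-GM estimator.

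\appendix

\section{Proofs of the main results}\label{app:proofs}

Polynomials are dense in $C^2(\cS_d)$. It therefore suffices to prove Proposition~\ref{prop:id} and the upper bounds on $\rho(m)$ when $m$ is a polynomial.

\subsection{Proof of Proposition~\ref{prop:mise}}

Only the D-LL estimator needs to be treated. Let $\bb s$ be interior to $\cS_d$. By permuting the barycentric coordinates, assume that $s_N\ge1/N$, and use the notation of Lemma~\ref{lem:riemann}. With $\tilde{\bb z}=(1,\bb z^\top)^\top$ and $\bb e_1=(1,0,\dots,0)^\top$, one has $\hat m^{\LL}_{n,b}(\bb s)=\sum_iw_iY_i$, where
\[
w_i=\frac{K(\bb z_i)}{n\Delta}\,\bb e_1^\top S_n^{-1}\tilde{\bb z}_i,\qquad
S_n=\frac1{n\Delta}\sum_{i=1}^nK(\bb z_i)\tilde{\bb z}_i\tilde{\bb z}_i^\top=f(\bb s)\int K(\bb z)\tilde{\bb z}\tilde{\bb z}^\top\rd\bb z+\oo(1).
\]
By \eqref{eq:env}, there is a constant $c>0$ such that $K$ gives mass at most $1/2$ to $\{|\bb a^\top\tilde{\bb z}|\le c\}$ for every unit vector $\bb a$. So, for large $n$, $S_n^{-1}$ exists and is bounded uniformly in $\bb s$. The weights reproduce affine functions, so that the bias equals
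\[
\sum_{i=1}^nw_i\{m(\bb x_i)-m(\bb s)-\nabla m(\bb s)^\top(\bb x_i-\bb s)\}.
\]
As $\|\bb x_i-\bb s\|_1^2\ll b\|\bb z_i\|_1^2$, Lemma~\ref{lem:riemann} shows that, uniformly in $\bb s$, the bias is $\OO(b)$ and the variance is
\[
\sum_iw_i^2\sigma^2(\bb x_i)\ll(n\Delta)^{-1}\le n^{-1}b^{-d/2}(s_1\cdots s_N)^{-1/2}.
\]

Now fix $\bb s$. By Stirling's formula and a Taylor expansion of $\log\kappa_{\bb s,b}$, the density $K$ converges pointwise to the centered normal density $\phi$ with covariance $\Sigma_{jk}=\mathbf 1_{\{j=k\}}-\sqrt{s_js_k}$, for which $\det\Sigma=s_N$. The convergence is dominated by \eqref{eq:env}, so $S_n\to f(\bb s)\,\mathrm{diag}(1,\Sigma)$. A second-order expansion of $m$ and Lemma~\ref{lem:riemann} then give
\[
b^{-1}\mathsf{Bias}\{\hat m^{\LL}_{n,b}(\bb s)\}\to\frac12\sum_{j,k=1}^d\sqrt{s_js_k}\,\Sigma_{jk}\,\partial_j\partial_km(\bb s)=g^{\LL}(\bb s),\qquad
n\Delta\,\mathsf{Var}\{\hat m^{\LL}_{n,b}(\bb s)\}\to\frac{\sigma^2(\bb s)}{f(\bb s)}\int\phi^2 .
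\]
Here $\int\phi^2=\{(4\pi)^ds_N\}^{-1/2}$ and $\Delta\sim b^{d/2}(s_1\cdots s_d)^{1/2}$. Since $(s_1\cdots s_N)^{-1/2}$ is integrable, dominated convergence completes the proof.

\subsection{Proof of Proposition~\ref{prop:id}}

The first claim holds because $\cT=\cL+\cV$ and $\cA=\cL-\cV$. The divergence theorem gives
\begin{equation}\label{eq:div}
\langle D_{ij}u\rangle=d\,(\langle u\rangle_j-\langle u\rangle_i),\qquad\text{and hence}\qquad
\langle\cV u\rangle=Nd\,\langle u\rangle-\langle u\rangle_\partial .
\end{equation}
Put $m_{ij}=D_{ij}m$. Then $D_{ij}\cV m=\cV m_{ij}-Nm_{ij}$ and $\cV(s_is_j)=s_i+s_j-2Ns_is_j$. Integrating by parts,
\[
X(m)=\sum_{i<j}\big\langle2Ns_is_jm_{ij}^2-s_is_j\cV(m_{ij}^2)\big\rangle
=\sum_{i<j}\big\langle(s_i+s_j)m_{ij}^2\big\rangle-\langle\cV\gamma(m)\rangle .
\]
It remains to apply \eqref{eq:div} with $u=\gamma(m)$.

\subsection{Proof of Theorem~\ref{thm:dom}}

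Let $\ell=s_1-s_2$ and $m=\phi\cos(r\ell)$, where $\phi\not\equiv0$ is smooth with compact support in the interior of $\cS_d$, and let $r\to\infty$. Then $\|\cA m\|\asymp r^2$ and $\|\cV m\|\ll r$, so $\rho(m)\to1$. As $X\ge0$ when $d=1$, this gives $\rho_1=1$.

Let $d\ge2$. The function $q=\sum_{i<j}(s_i+s_j-Nd\,s_is_j)(D_{ij}\ell)^2$ equals $3-d^2<0$ at the point where $s_1=s_2=1/2$. One may thus take $\phi$ supported in $\{q<0\}$. By \eqref{eq:id}, $r^{-2}X(m)\to\langle q\phi^2\rangle/2<0$, so $\rho(m)>1$ for large $r$.

Finally, let $m$ be any polynomial, normalized so that $\langle m,\omega\rangle=0$. Lemma~\ref{lem:lift} bounds $\|m\|$, and hence $\|\cL\Pi_km\|$ for $k\le N$, by a multiple of $\|\cT m\|$ depending only on $d$. Lemma~\ref{lem:top} does the same for the rest of $\cL m$. Since $\cA=2\cL-\cT$, it follows that $\rho_d<\infty$.

\subsection{Proof of Theorem~\ref{thm:two}}

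Let $d=2$ and write $m=p+u$, where $p=(\Pi_0+\Pi_1+\Pi_2)m$. It will be shown that
\begin{equation}\label{eq:goal}
F(m):=X(m)+\cE(u)\ge0 .
\end{equation}
This suffices. Indeed, \eqref{eq:spec} gives $\cE(u)\le\|\cL m\|^2/15$, and $\cL=(\cA+\cT)/2$, so that
\[
\|\cA m\|^2-\|\cT m\|^2=-2X(m)\le\tfrac1{15}(\|\cA m\|^2+\|\cT m\|^2),
\]
which is $\rho(m)\le8/7$. The statement on the MISE then follows from Corollary~\ref{cor:eff}(ii).

\medskip\noindent\emph{Step 1: a sum of nonnegative terms.}
For $\{i,j,k\}=\{1,2,3\}$, let $c_{ij}=s_k-s_is_j$, and define $Z(m,m')=\frac12\sum_{i<j}\langle c_{ij}D_{ij}m\,D_{ij}m'\rangle$. As a quadratic form in $(\partial_1m,\partial_2m)$, the sum $\sum_{i<j}c_{ij}(D_{ij}m)^2$ has diagonal entries $(1-s_1)^2$ and $(1-s_2)^2$ and determinant $4s_1s_2s_3$. So $Z$ is positive semidefinite. Because $\sum_j(1-3s_j)=0$, one also has $(\cV m)^2=-\sum_{i<j}(1-3s_i)(1-3s_j)(D_{ij}m)^2$. Comparing the coefficients of $(D_{ij}u)^2$ in \eqref{eq:id} yields
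\[
X(u)+\cE(u)=U(u):=\tfrac12\|\cV u\|^2+Z(u,u)+\langle\gamma(u)\rangle_\partial .
\]
Since $\langle\cL u,\cV p\rangle=0$, it follows that
\begin{equation}\label{eq:F}
F(m)=X(p)+2\langle\cL p,\cV u\rangle+U(u).
\end{equation}

\noindent\emph{Step 2: the cross term.}
Let $p_1=s_1-s_2$, for which $Z(p_1,p_1)=3/4$. Let $\zeta$ be the function equal to $-1-p_1/2$, $1-p_1/2$ and $-p_1/2$ on the edges $\{s_1=0\}$, $\{s_2=0\}$ and $\{s_3=0\}$, respectively. Integrate by parts using \eqref{eq:div}. The interior terms vanish because $u$ is orthogonal to polynomials of degree at most $2$. For any such polynomial $q$, one obtains
\[
\langle q,\cV u\rangle=-\langle qu\rangle_\partial,\qquad Z(u,p_1)=\langle\zeta u\rangle_\partial .
\]
Parametrize each edge by $t\in[0,1]$, so that $\gamma(u)=t(1-t)u'(t)^2$ there, and let $P_1=2t-1$ and $P_2=6t^2-6t+1$. Suppose that $r=a_1P_1+a_2P_2$ on each edge, with coefficients depending on the edge. Expanding $u$ in Legendre polynomials gives
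\[
\langle ru\rangle_\partial^2\le|r|_*^2\,\langle\gamma(u)\rangle_\partial,\qquad\text{where }|r|_*^2=\sum_{\text{edges}}\Big(\frac{a_1^2}3+\frac{a_2^2}{15}\Big).
\]
If $-\cL p=q+\theta\zeta+r$ on the boundary for some real $\theta$, then $\langle\cL p,\cV u\rangle=-\langle q,\cV u\rangle+\theta Z(u,p_1)+\langle ru\rangle_\partial$. By the Cauchy--Schwarz inequality, the square of this quantity is at most $C\,U(u)$, where
\[
C=2\|q\|^2+\tfrac34\theta^2+|r|_*^2 .
\]
Hence \eqref{eq:F} gives $F(m)\ge X(p)-C$, and it remains to choose $q$, $\theta$ and $r$.

\medskip\noindent\emph{Step 3: symmetry.}
The quadratic form $F$ is invariant under permutations of $(s_1,s_2,s_3)$. It is thus the sum of its values on the trivial, alternating and standard isotypic components of $m$. On the standard component, the three transpositions $\varsigma$ sum to zero, so that $6F(m)=\sum_\varsigma F(m-m\circ\varsigma)$. It is therefore enough to prove \eqref{eq:goal} when $m$ is symmetric, and when $m$ is odd under the exchange of $s_1$ and $s_2$.

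If $m$ is symmetric, then $p$ is a constant plus $\alpha p_3$, where $p_3=12(s_1s_2+s_1s_3+s_2s_3)-3$. One has $\cL p_3=-8p_3$, $\cV p_3=6-6p_3$ and $\|p_3\|^2=3/5$, and $p_3=-1-2P_2$ on each edge. Take $q=\alpha(6p_3-2)$, $\theta=0$ and $r=-4\alpha P_2$. Then
\[
C=\tfrac{272}5\alpha^2\le\tfrac{288}5\alpha^2=X(p).
\]

If $m$ is odd, then $p=\alpha p_1+\beta p_2$, where $p_2=(s_1-s_2)(5s_3-1)$. One has
\[
\cL p_1=\cV p_1=-3p_1,\quad\cL p_2=-8p_2,\quad\cV p_2=2p_1-6p_2,\quad\|p_1\|^2=\tfrac16,\quad\|p_2\|^2=\tfrac19,
\]
so that $X(p)=3\alpha^2-2\alpha\beta+\frac{32}3\beta^2$. Take $q=(\frac94\alpha-\beta)p_1+5\beta p_2$ and $\theta=\frac12\alpha+2\beta$. With $t=s_1$, the function $r=-\cL p-q-\theta\zeta$ equals $(\alpha-\beta)P_1$ on $\{s_3=0\}$ and $\frac12(\alpha-\beta)P_1-\frac52\beta P_2$ on $\{s_2=0\}$. Its values on $\{s_1=0\}$ follow by oddness. Thus $|r|_*^2=\frac12(\alpha-\beta)^2+\frac56\beta^2$ and $C=\frac{19}8\alpha^2-\alpha\beta+\frac{92}9\beta^2$. Therefore,
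\[
X(p)-C=\tfrac58\alpha^2-\alpha\beta+\tfrac49\beta^2\ge0 ,
\]
which establishes \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:high}}

The proof shows that only the component $\Pi_1m$ matters, and then evaluates its largest possible size. Let $m$ be a nonconstant polynomial, normalized so that $\langle m,\omega\rangle=0$, and let $M$ and $G$ be as in Lemma~\ref{lem:lift}. Set $\delta=N^{-1/3}$ and split the integral \eqref{eq:green} at $t=\delta/2$. Using Lemma~\ref{lem:tensor} below this point and \eqref{eq:norm} above it, one gets
\[
\sum_{k=2}^Nk\,\|\mathsf P_kM\|_\mu
\ll\chi^{N/2}\|G\|_\mu\Big\{\frac1\delta\int_0^\infty te^{-Nt^2/16}\,\rd t+\frac{N^2}\delta e^{-N\delta^2/960}\Big\}
\ll N^{-2/3}\chi^{N/2}\|G\|_\mu .
\]
By \eqref{eq:spec} and Lemma~\ref{lem:lift}, $\|\cL\Pi_km\|\le2Nk\|\mathsf P_kM\|_\mu$ for $k\le N$, and $\|G\|_\mu\ll\|\cT m\|/N$. Degrees above $N$ are covered by Lemma~\ref{lem:top}. Since $\cA=2\cL-\cT$ and $\cL\Pi_1=-N\Pi_1$, it follows that
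\begin{equation}\label{eq:reduce}
\|\cA m\|=2N\|\Pi_1m\|+\OO(N^{-2/3}\chi^{N/2})\,\|\cT m\| .
\end{equation}

The range of $\Pi_1$ consists of the functions $\ell=\sum_{j=1}^Na_js_j$ with $\sum_ja_j=0$. For such $\ell$, the formula for Dirichlet moments and Stirling's formula give
\[
\|\omega\ell\|^2=\frac{N+1}{3N+1}\,\|\omega\|^2\|\ell\|^2,\qquad
\|\omega\|^2=\frac{2^N\,\Gamma(2N)^2}{\Gamma(N)\Gamma(3N)}\sim\frac{\sqrt3}2\chi^N .
\]
With $I_N$ as in Lemma~\ref{lem:one}, the number $C_N=I_N\|\omega\ell\|/\|\ell\|$ is thus independent of $\ell\ne0$, and
\[
C_N^2\sim\frac{9\pi}{4N}\cdot\frac{\sqrt3}6\chi^N=\frac{3\sqrt3\,\pi}{8N}\chi^N .
\]
In particular, $N^{-2/3}\chi^{N/2}=\oo(C_N)$. Lemma~\ref{lem:one} with $\ell=\Pi_1m$ and the Cauchy--Schwarz inequality give $N\|\Pi_1m\|\le\{1+\oo(1)\}C_N\|\cT m\|$, uniformly in $m$. By \eqref{eq:reduce}, $\rho_d\le\{4+\oo(1)\}C_N^2$.

For the reverse inequality, consider $\cT$ on the polynomials of degree at most $N+1$. Its kernel consists of the constants and its range is orthogonal to $\omega$. By a dimension count, the range contains every such polynomial orthogonal to $\omega$. In particular, it contains $\omega\ell$ with $\ell=s_1-s_2$. This proves the existence and uniqueness of $m_d^\star$. For $m=m_d^\star$ and this $\ell$, the Cauchy--Schwarz inequality is an equality. Lemma~\ref{lem:one} then yields
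\[
N\|\Pi_1m\|\ge N|\langle m,\ell\rangle|/\|\ell\|=\{1+\oo(1)\}C_N\|\cT m\| .
\]
Hence $\rho_d\sim\rho(m_d^\star)\sim4C_N^2\sim16\pi\chi^d/(3\sqrt3\,d)$, as claimed.

\section{Technical lemmas}\label{app:lemmas}

The first lemma replaces sums over the design by integrals, uniformly up to the boundary.

\begin{lemma}\label{lem:riemann}
Suppose that (A1)--(A4) hold, and let $\bb s$ be interior to $\cS_d$ with $s_N\ge1/N$. For $j\le d$, set $\delta_j=\{b(s_j+b)\}^{1/2}$ and $z_j(\bb x)=(x_j-s_j)/\delta_j$. Let $\Delta=\delta_1\cdots\delta_d$ and $\bb z_i=\bb z(\bb x_i)$. Let $K$ be the probability density on $\mathbb R^d$ given by $K\{\bb z(\bb x)\}=\Delta\kappa_{\bb s,b}(\bb x)$ for $\bb x\in\cS_d$, and zero elsewhere. Then, for $b\le1$ and a constant $C$ depending only on $d$,
\begin{equation}\label{eq:env}
K(\bb z)\le Ce^{-\|\bb z\|_1/2}.
\end{equation}
For $p\in\{1,2\}$ and every polynomial $q$, one has, uniformly in $\bb s$ as $n\to\infty$,
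\[
\frac1{n\Delta}\sum_{i=1}^nK(\bb z_i)^pq(\bb z_i)=f(\bb s)\int K^pq+\oo(1).
\]
\end{lemma}

\begin{proof}
Since $\Gamma(a+1)\asymp(a/e)^a\sqrt{a+1}$ for $a\ge0$, one has $\kappa_{\bb s,b}(\bb s)\asymp b^{-d/2}\prod_{j=1}^N(s_j+b)^{-1/2}\asymp1/\Delta$. Moreover, $x_j+s_j\le(s_j+b)(2+|z_j|)$ for $j\le d$, so that
\[
\log\frac{\kappa_{\bb s,b}(\bb s)}{\kappa_{\bb s,b}(\bb x)}=\frac1b\sum_{j=1}^Ns_j\log\frac{s_j}{x_j}
\ge\frac1b\sum_{j=1}^N(\sqrt{x_j}-\sqrt{s_j})^2\ge\sum_{j=1}^d\frac{z_j^2}{4+2|z_j|}\ge\frac{\|\bb z\|_1}2-d .
\]
This proves \eqref{eq:env}.

The sets $\bb z(B_i)$ have diameter at most $\eta\ll n^{-1/d}/b=\oo(1)$ and volume $\{1+\oo(1)\}/\{n\Delta f(\bb x_i)\}$. Let $\tilde K$ equal $K(\bb z_i)$ on $\bb z(B_i)$, and zero elsewhere. As $K$ is log-concave, the set $\{K>t\}$ is convex, and for $t<C$ it lies in a ball of radius $2\log(C/t)$. Its symmetric difference with $\{\tilde K>t\}$ is within distance $\eta$ of its boundary. Therefore,
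\[
\int|\tilde K-K|\ll\eta\int_0^C\{1+\log(C/t)\}^{d-1}\rd t\ll\eta .
\]
Both $K$ and $\tilde K$ are $\OO(e^{-\|\bb z\|_1/2})$, so the region outside a large ball contributes uniformly little to the sum and to the integral. On the cells meeting that ball, $f(\bb x_i)=f(\bb s)+\OO(\sqrt b)$ and $q$ oscillates by $\OO(\eta)$. The claim follows.
\end{proof}

The second lemma disposes of the components of high degree.

\begin{lemma}\label{lem:top}
If $m$ is a polynomial and $u=\sum_{k>N}\Pi_km$, then $\|\cL u\|\le\frac43\|\cT m\|$.
\end{lemma}

\begin{proof}
The polynomial $\cT(m-u)$ has degree at most $N$, so it is orthogonal to $\cL u$. By \eqref{eq:id} and \eqref{eq:spec}, $X(u)\ge-Nd\,\cE(u)\ge-\frac12\|\cL u\|^2$. Hence $\langle\cL u,\cT m\rangle=\|\cL u\|^2+\frac12X(u)\ge\frac34\|\cL u\|^2$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The remaining lemmas invert $\cT$ by passing to a product space. They rest on two known devices: the representation of Jacobi diffusions by ratios of independent squared Bessel processes \cite{WY}, and the action of adjoints of weighted composition operators on reproducing kernels \cite{CMac}.

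The operator $y\partial^2+2(1-y)\partial$ is symmetric in $L^2(4ye^{-2y}\rd y)$ on $(0,\infty)$. It has an orthogonal basis of eigenpolynomials, the one of degree $k$ having eigenvalue $-2k$ \cite[Section~2.7.3]{BGL}. For $t\in[0,1)$, let $Q_t$ be the operator which multiplies that polynomial by $t^k$. With $\tau=(1-t)/2$ and $\bar\tau=(1+t)/2$, the Laplace transform of this semigroup \cite{Feller} is
\begin{equation}\label{eq:laplace}
Q_te^{-ay}=(1+\tau a)^{-2}\exp\{-tay/(1+\tau a)\},\qquad a\ge0 .
\end{equation}

What is needed here is the behavior of $Q_t$ on a different space, $\mathcal H=L^2(e^{-y}\rd y)$, where it is not a contraction. Since $h(y)=4ye^{-y}$ is bounded, $\mathcal H$ embeds continuously in $L^2(4ye^{-2y}\rd y)$. The inner product and norm of $\mathcal H$ and of its tensor powers are written $(\cdot,\cdot)$ and $\|\cdot\|_\mu$, where $\mu$ stands for a product of standard exponential laws. The Laguerre polynomials $\mathsf L_0=1,\ \mathsf L_1=1-y,\dots$ form an orthonormal basis of $\mathcal H$, and
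\[
k_w(y):=\sum_{k\ge0}\mathsf L_k(y)w^k=(1-w)^{-1}e^{-yw/(1-w)} .
\]
Identify $F\in\mathcal H$ with the function $w\mapsto(F,k_w)$ in the Hardy space $H^2$ of the unit disk, so that $\mathsf L_k$ becomes $w^k$. Define
\[
\psi_t(w)=\frac{1-w}{(1-\tau w)(1-\bar\tau w)},\qquad\varphi_t(w)=\frac{tw}{1-\tau w},\qquad J_k=J_k(t)=(\psi_t\varphi_t^k,\psi_t).
\]
Note that $\sup_{|w|\le1}|\varphi_t(w)|=t/\bar\tau$, which is less than $1$ and at most $2t$. Direct integration shows that $\psi_0$ is identified with $h$, and $\psi_0(w)w/(2-w)$ with $h(y)(1-y)$.

The next lemma shows that $\|Q_t\|^2$ never exceeds its value $32/27$ at $t=0$. No loss can be afforded in this bound, because it will be raised to the power $N$.

\begin{lemma}\label{lem:semi}
For $t\in[0,1)$, $Q_t$ maps $\mathcal H$ into itself, and $(Q_tF,\mathsf L_k)=(F,\psi_t\varphi_t^k)$. Uniformly in $t$,
\begin{equation}\label{eq:J}
1<J_0=\frac{32}{(3+t^2)(9-t^2)}\le\chi\Big(1-\frac{5t^2}{32}\Big),\qquad J_1=\OO(t^2),\qquad\|\psi_t-\psi_0\|_\mu=\OO(t^2).
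\end{equation}
Moreover, the operator norm of $Q_t$ on $\mathcal H$ satisfies
\begin{equation}\label{eq:norm}
\|Q_t\|^2\le\chi\,e^{-t^2/120}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $WF=\psi_t\cdot(F\circ\varphi_t)$ is bounded on $H^2$, and $W^*k_w=\psi_t(w)k_{\varphi_t(w)}$. By \eqref{eq:laplace}, the same formula holds for $Q_tk_w$ when $w\in[0,1)$. These functions $k_w$ span a dense subspace of $\mathcal H$, so $Q_t=W^*$ on $\mathcal H$. This proves the first claim. When $t=0$, one has $\|Q_0\|^2=\|h\|_\mu^2=\chi$, so assume that $t>0$.

Set $c=1-\tau\bar\tau=(3+t^2)/4$. Partial fractions give $t\psi_t=\bar\tau/(1-\tau w)-\tau/(1-\bar\tau w)$, whence
\[
(F,\psi_t)=\frac{\bar\tau F(\tau)-\tau F(\bar\tau)}t,\qquad\text{with }\psi_t(\tau)=\frac1{c(1+\tau)},\quad\psi_t(\bar\tau)=\frac1{c(1+\bar\tau)} .
\]
Thus $J_0=2/\{c(1+\tau)(1+\bar\tau)\}$, which is the stated value, and its two bounds are elementary. Let $u=\varphi_t(\tau)$ and $\bar u=\varphi_t(\bar\tau)$. For $k\ge1$, the same formula gives
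\begin{equation}\label{eq:Jk}
J_k=J_1u^{k-1}-\beta(\bar u^{k-1}-u^{k-1}),\qquad
J_1=\frac{\tau t^2}{c^2(1+\tau)^2(1+\bar\tau)},\qquad\beta=\frac{\tau\bar\tau}{c^2(1+\bar\tau)},
\end{equation}
where
\[
0\le u=\frac{t\tau}{1-\tau^2}\le\frac16,\qquad\bar u-u=\frac{t^2}{c\bar\tau(1+\tau)},\qquad1-\bar u=\frac{\tau(1+\bar\tau)}c .
\]
The last estimate in \eqref{eq:J} holds for $t\le1/2$ because the denominator of $\psi_t$ is $(1-w/2)^2-t^2w^2/4$, and for $t>1/2$ because $J_0$ is bounded.

In \eqref{eq:Jk}, $J_k$ is a difference of two nonnegative terms, so $J_k^2$ is at most the sum of their squares. Also, $\sum_j(\bar u^j-u^j)w^j=(\bar u-u)w/\{(1-uw)(1-\bar uw)\}$, whose squared $H^2$ norm is at most $(\bar u-u)^2/\{(1-u)^2(1-\bar u)\}$. Therefore,
\[
J^2:=\sum_{k\ge1}J_k^2\le\frac{36}{35}\,\frac{\tau^2t^4}{c^4(1+\tau)^4(1+\bar\tau)^2}+\frac{36}{25}\,\frac{\tau t^4}{c^5(1+\tau)^2(1+\bar\tau)^3}.
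\]
The inequality of arithmetic and geometric means gives $t^2\le c^4$. In addition, $\tau/(1+\tau)^2\le1/4$, $(1+\tau)(1+\bar\tau)\ge2$, $1+\bar\tau\ge3/2$ and $c(1+\tau)(1+\bar\tau)=2/J_0\ge27/16$. Consequently,
\[
J^2\le\Big(\frac{36}{35}\cdot\frac1{16}+\frac{36}{25}\cdot\frac{16}{81}\Big)\tau t^2\le\frac7{20}\,\tau t^2 .
\]

Let $\Lambda=\|W\|^2$, so that $\Lambda\ge J_0>1$. If $F=a+wF_1$ with $a$ constant, then $WF=a\psi_t+\varphi_tWF_1$. Since $1-(t/\bar\tau)^2=\tau(3\bar\tau-1)/\bar\tau^2\ge2\tau$, one has
\begin{align*}
\|WF\|_\mu^2&\le J_0a^2+2J|a|\,\|F_1\|_\mu+(1-2\tau)\Lambda\|F_1\|_\mu^2\\
&\le\Big(J_0+\frac{J^2}{2\tau}\Big)a^2+\{2\tau+(1-2\tau)\Lambda\}\|F_1\|_\mu^2 .
\end{align*}
The second coefficient is strictly less than $\Lambda$, so the first must be at least $\Lambda$. Hence $\Lambda\le\chi-\frac5{27}t^2+\frac7{40}t^2\le\chi(1-t^2/120)$, which proves \eqref{eq:norm}.
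\end{proof}

Let $\mathsf P_k$ be the orthogonal projection in $\mathcal H^{\otimes N}$ onto the orthogonal complement of the polynomials of degree less than $k$. For $\bb y\in(0,\infty)^N$, write $R=y_1+\dots+y_N$, and regard $\bb y/R$ as a point of $\cS_d$.

\begin{lemma}\label{lem:lift}
Let $d\ge2$, and let $m$ be a polynomial with $\langle m,\omega\rangle=0$. Set $M(\bb y)=m(\bb y/R)$ and $G(\bb y)=R^{-1}(\cT m)(\bb y/R)$. Then $G$ is orthogonal to $\psi_0^{\otimes N}$, and
\[
\|G\|_\mu^2=\frac{\|\cT m\|^2}{(N-1)(N-2)},\qquad\|\Pi_km\|\le\|\mathsf P_kM\|_\mu .
\]
Moreover,
\begin{equation}\label{eq:green}
M=-\int_0^1Q_t^{\otimes N}G\,\frac{\rd t}{2t},
\end{equation}
with absolute convergence in $\mathcal H^{\otimes N}$, and $\|m\|\le C\|\cT m\|$ for a constant $C$ depending only on $d$.
\end{lemma}

\begin{proof}
Under $\mu$, the point $\bb y/R$ is uniform and independent of $R\sim\mathrm{Gamma}(N,1)$. This gives the value of $\|G\|_\mu$, and $\|M\|_\mu=\|m\|$. It also shows that $\tilde p(\bb y)=(\Pi_km)(\bb y/R)$ is orthogonal to every monomial of degree less than $k$. So $\|\Pi_km\|^2=(\mathsf P_kM,\tilde p)\le\|\mathsf P_kM\|_\mu\|\Pi_km\|$.

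Let $\mathcal G=\sum_j\{y_j\partial_{y_j}^2+2(1-y_j)\partial_{y_j}\}$ and $\rd\nu=h^{\otimes N}\rd\mu$. The chain rule gives
\[
\sum_jy_j\partial_{y_j}M=0,\qquad\sum_j\partial_{y_j}M=R^{-1}\cV m,\qquad\sum_jy_j\partial_{y_j}^2M=R^{-1}\cA m,
\]
so that $\mathcal GM=G$. The function $M$ is bounded, and $|\partial_{y_j}M|+y_j|\partial_{y_j}^2M|$ is bounded by a multiple of $1/R$. Integration by parts in each variable therefore shows that $\int M\,\mathcal Gq\,\rd\nu=\int Gq\,\rd\nu$ for every polynomial $q$. The choice $q=1$ gives $(G,\psi_0^{\otimes N})=0$. Also, $\int M\rd\nu=\langle m,\omega\rangle=0$. On an eigenpolynomial of total degree $k\ge1$, the coefficient of $M$ is $-1/(2k)$ times that of $G$. This proves \eqref{eq:green} in $L^2(\nu)$.

By Lemma~\ref{lem:semi}, $Q_t$ is uniformly bounded on $\mathcal H$ and $\|Q_t-Q_0\|=\OO(t)$. Since $Q_0^{\otimes N}G=0$, one has $\|Q_t^{\otimes N}G\|_\mu\le Ct\|G\|_\mu$ with $C$ depending only on $d$. The remaining claims follow.
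\end{proof}

The orthogonality of $G$ to $\psi_0^{\otimes N}$ also yields a bound with explicit dependence on the dimension.

\begin{lemma}\label{lem:tensor}
Let $N$ be large enough, $\delta=N^{-1/3}$ and $0<t\le\delta$. If $G$ is orthogonal to $\psi_0^{\otimes N}$, then, uniformly in $k\ge1$,
\[
\|\mathsf P_kQ_t^{\otimes N}G\|_\mu\ll\chi^{N/2}\,\delta\,(t/\delta)^k\,e^{-Nt^2/16}\,\|G\|_\mu .
\]
\end{lemma}

\begin{proof}
Set $r=\delta/t\ge1$, and define positive compact operators on $\mathcal H$ by
\[
EF=\sum_{j\ge1}r^{2j}(F,\psi_t\varphi_t^j)\,\psi_t\varphi_t^j,\qquad SF=(F,\psi_t)\psi_t+EF .
\]
By Lemma~\ref{lem:semi}, $(S^{\otimes N}G,G)$ is the sum of the squared Laguerre coefficients of $Q_t^{\otimes N}G$, those of total degree $j$ being weighted by $r^{2j}$. Hence
\begin{equation}\label{eq:weight}
\|\mathsf P_kQ_t^{\otimes N}G\|_\mu^2\le r^{-2k}(S^{\otimes N}G,G).
\end{equation}

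Since $|r\varphi_t|\le2\delta$, one has $\|E\|\ll\delta^2$. Since $J_1\ll t^2$, one also has $\|E\psi_t\|_\mu\ll r^2t^3+\delta^4\ll\delta^3$. Let $\Lambda_1\ge\Lambda_2$ be the two largest eigenvalues of $S$, and let $\xi$ be a unit eigenvector for $\Lambda_1$. Then $\Lambda_1\ge J_0>1$ and $\Lambda_2\le\|E\|\ll\delta^2$.

Consider the equation $(S-J_0)\psi_t=E\psi_t$. Projecting it onto $\xi^\perp$ shows that $\psi_t$ is within $\OO(\delta^3)$ of the line spanned by $\xi$. Projecting it onto $\xi$ then gives $\Lambda_1=J_0+\OO(\delta^3)$. By \eqref{eq:J}, $\Lambda_1^N\ll\chi^Ne^{-5Nt^2/32}$, and the angle $\vartheta$ between $\xi$ and $\psi_0$ satisfies $\sin\vartheta\ll\delta^3+t^2$. The assumption on $G$ implies that
\[
(G,\xi^{\otimes N})^2\le(1-\cos^{2N}\vartheta)\|G\|_\mu^2\le N\sin^2\vartheta\,\|G\|_\mu^2 .
\]
On the orthogonal complement of $\xi^{\otimes N}$, the operator $S^{\otimes N}$ has norm $\Lambda_1^{N-1}\Lambda_2$. Thus
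\[
(S^{\otimes N}G,G)\ll\chi^Ne^{-5Nt^2/32}(\delta^2+Nt^4)\|G\|_\mu^2\ll\chi^N\delta^2e^{-Nt^2/8}\|G\|_\mu^2,
\]
because $Nt^4e^{-Nt^2/32}\ll1/N\le\delta^2$. Together with \eqref{eq:weight}, this proves the lemma.
\end{proof}

The last lemma evaluates the component of degree one.

\begin{lemma}\label{lem:one}
Let $I_N=\int_0^1\{J_0(t)/\chi\}^{(N-1)/2}\rd t$. As $d\to\infty$, $I_N\sim\frac32\sqrt{\pi/N}$. Uniformly over polynomials $m$ and functions $\ell$ in the range of $\Pi_1$,
\[
N\langle m,\ell\rangle=-I_N\langle\cT m,\omega\ell\rangle+\OO(N^{-1}\chi^{N/2})\,\|\cT m\|\,\|\ell\| .
\]
\end{lemma}

\begin{proof}
The first claim follows by Laplace's method from $J_0/\chi=1-2t^2/9+\OO(t^4)$ and the upper bound in \eqref{eq:J}.

For the second, assume that $\langle m,\omega\rangle=0$ and that $\ell=\sum_ja_js_j$ with $\sum_ja_j=0$ and $\sum_ja_j^2=1$. Then $\|\ell\|^2=1/\{N(N+1)\}$, so $\|G\|_\mu\ll\|\cT m\|\,\|\ell\|$. Let $\eta_t=\psi_t\varphi_t/(2t)$, extended by continuity to $t=0$. Then $\|\eta_t-\eta_0\|_\mu\ll t$, and $(\eta_0,\psi_0)=0$ because $J_1\ll t^2$. Put
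\[
\Theta_t=\sum_{j=1}^Na_j\;\psi_t^{\otimes(j-1)}\otimes\eta_t\otimes\psi_t^{\otimes(N-j)} .
\]
Since $R\,\ell(\bb y/R)=-\sum_ja_j\mathsf L_1(y_j)$, Eq.~\eqref{eq:green} and Lemma~\ref{lem:semi} give
\begin{equation}\label{eq:theta}
N\langle m,\ell\rangle=-\Big(M,\sum_ja_j\mathsf L_1(y_j)\Big)=\int_0^1(G,\Theta_t)\,\rd t .
\end{equation}

Normalize by setting $\hat\psi_t=J_0(t)^{-1/2}\psi_t$ and $\hat\Theta_t=J_0(t)^{-(N-1)/2}\Theta_t$. As $\sum_{i\ne j}a_ia_j=-1$,
\[
(\hat\Theta_t,\hat\Theta_{t'})=(\eta_t,\eta_{t'})(\hat\psi_t,\hat\psi_{t'})^{N-1}-(\eta_t,\hat\psi_{t'})(\hat\psi_t,\eta_{t'})(\hat\psi_t,\hat\psi_{t'})^{N-2}.
\]
For $t'\in\{0,t\}$, the second term is $\OO(t^2)$, and $(\hat\psi_t,\hat\psi_0)=1-\OO(t^4)$ by \eqref{eq:J}. Expanding the square gives $\|\hat\Theta_t-\hat\Theta_0\|_\mu^2\ll t^2+Nt^4$. Therefore,
\[
\Big\|\int_0^1\Theta_t\,\rd t-I_N\Theta_0\Big\|_\mu\ll\chi^{N/2}\int_0^1(t+\sqrt N\,t^2)\,e^{-5(N-1)t^2/64}\,\rd t\ll N^{-1}\chi^{N/2}.
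\]
Finally, $\Theta_0=-h^{\otimes N}R\,\ell(\bb y/R)$, and $\bb y/R$ has the $\mathrm{Dirichlet}(2,\dots,2)$ distribution under $h^{\otimes N}\rd\mu$. So $(G,\Theta_0)=-\langle\cT m,\omega\ell\rangle$, and the claim follows from \eqref{eq:theta}.
\end{proof}

\end{document}
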